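# Exactness of semidefinite relaxations for selection of rotamers with untruncated electrostatics

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Semidefinite Programming, Coulomb Interactions, Poisson–Boltzmann Energy, Approximation Schemes.

## Abstract

The semidefinite programming (SDP) relaxation of the NP-hard side chain positioning problem is observed to return optimal conformations. We prove a guarantee of this kind for three-dimensional instances with bounded packing density, charges, pair energies and rotamer sets. The energy is a short-range term plus the Coulomb energy with *no cutoff*, and the rotamers of each residue share a net charge.

If every conformation exceeds the optimum by at least $\Delta$ per changed residue, then the SDP with nonnegativity cuts of order $\mathrm{poly}(1/\Delta)$ has a unique optimal matrix, of rank one, whatever the size of the protein. Without this margin, cuts of order $\mathrm{poly}(1/\varepsilon)$ leave a gap of at most $\varepsilon$ per residue, and a conformation of that accuracy can be found in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial. No fixed order suffices if the semidefinite constraint is dropped. The proofs rest on showing that locally optimal conformations are nearly globally optimal. With an additional error proportional to the electrostatic energy, this last statement also holds for Poisson–Boltzmann models whose solvent region depends on the conformation.

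## 1 Introduction

*Side chain positioning* (SCP) asks for one rotamer per residue, on a given protein backbone, so that the total energy is least. The problem is NP-hard [1], and for an arbitrary energy matrix it is hard even to approximate [8]. Nevertheless, Burkowski, Cheung and Wolkowicz [6] found that an SDP relaxation, tightened by nonnegativity cuts, closed the gap to numerical accuracy on every protein they tested. Later experiments agree [7]. Which properties of a molecular energy make such a relaxation exact, and what does the semidefinite constraint supply that linear cuts do not?

We answer these questions for the relaxation of [6] strengthened by cuts on $k$ residues at a time. The order $k$ depends on the accuracy but not on the number of residues. The cuts handle interactions up to a fixed distance. The rest of the Coulomb energy is a convex quadratic, and the semidefinite constraint handles all of it at once.

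### 1.1 Problem definition

We consider $p$ residues packed in space at bounded density. Each rotamer carries a bounded charge distribution. Pair energies are bounded, as they are under the ceiling used in [6], and their non-electrostatic part decays at least as fast as the inverse fourth power of distance. We seek a *global minimum-energy conformation* (GMEC). The precise assumptions are in Section 2.

#### 1.1.1 Cutoffs and long-range forces

If interactions are cut off at a fixed distance, then one can split space into blocks and optimize each block separately. Xu and Berger [24] obtained polynomial-time approximation schemes for SCP in this way, and theirs is the closest earlier result. However, force fields such as [10] contain a Coulomb term, and cutoffs can change the GMEC [15].

For a fixed sequence, the rotamers of a residue share a net charge. Changes of rotamer then interact like dipoles, as $(\text{distance})^{-3}$. In protein design the net charges also vary, and the decay is $(\text{distance})^{-1}$. Neither is summable in three dimensions. Larger blocks do not remove the difficulty, because the surface charge of a polarized cube has energy proportional to its *volume*. To our knowledge, no polynomial-time approximation scheme was known in either case.

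We replace the blocks by thin needles aligned with the difference between the fields of two conformations. Such geometry is familiar from continuum micromagnetics [11, 16]. Here it must work uniformly for discrete, disordered systems. Random tilings that do not depend on the configuration are the standard way to localize the energy of point charges [9, 12].

#### 1.1.2 Margins and exactness

A GMEC has *margin* $\Delta$ if every conformation exceeds its energy by at least $\Delta$ per changed residue. This is an additive form of Bilu–Linial stability [5]. For fixed net charges and bounded rotamer sets we prove the following.

- Order $k=\mathrm{poly}(1/\Delta)$ makes the SDP exact on instances of margin $\Delta$. Order $\mathrm{poly}(1/\varepsilon)$ gives a gap of at most $\varepsilon p$ on all instances (Theorem 4.3 and Corollary 4.4).
- In time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial, one can find a conformation that is an exact GMEC after the self energies are changed by at most $\varepsilon$ (Theorem 5.1).
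- Without the semidefinite constraint, no fixed order is exact, however large the margin. With it, the order must still grow as a power of $1/\Delta$ (Section 6).

The first item extends to varying net charges, with $k$ exponential in a power of $1/\Delta$ or $1/\varepsilon$.

Deducing exactness on stable instances from a rounding scheme is an idea of [21]. It is applied in [2] to the Sherali–Adams hierarchy for independent sets in planar graphs. Guarantees of optimality for a perturbed instance appear in [18, 20].

#### 1.1.3 Implicit solvent

In a Poisson–Boltzmann model, the dielectric boundary and the region open to ions move with the side chains. The energy is then not a sum over pairs. In practice it can be fitted by low-order terms [14]. We show that, for bounded self energies, local search reaches error $\varepsilon(p+|\text{optimal value}|)$ with $O(p^3)$ energy evaluations for each fixed $\varepsilon$ (Corollary 3.5).

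### 1.2 Outline

Section 2 gives the energy models and the relaxations. Section 3 proves that local optima are nearly global. Exactness of the SDP follows in Section 4, and the algorithm in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

### 1.3 Preliminaries

Residue $i$ has a set $\mathcal V_i$ of at most $m$ rotamers. A *conformation* is a tuple $\sigma\in\prod_i\mathcal V_i$, and $\operatorname{dist}(\sigma,\tau)$ counts the $i$ with $\sigma_i\ne\tau_i$. We write $\Box_t(x)=x+[-t,t]^3$. The letter $C$ denotes constants that depend only on the model constant $K$ introduced below.

For compactly supported $f,g\in L^2(\mathbb R^3)$ and $\kappa\ge0$, let
$$
(f,g)_\kappa=\iint f(x)g(y)\frac{\exp(-\kappa|x-y|)}{4\pi|x-y|}\,dx\,dy,\qquad \|f\|_*=(f,f)_0^{1/2}.
$$
This form has Fourier multiplier $(|\xi|^2+\kappa^2)^{-1}$. Hence $0\le(f,f)_\kappa\le(f,f)_0$. The Sobolev inequality $\|\phi\|_6\le C\|\nabla\phi\|_2$ and Hölder's inequality give
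$$
\|f\|_*=\sup\Big\{\int f\phi:\ \phi\in C_c^\infty,\ \|\nabla\phi\|_2\le1\Big\}\le C\|f\|_{6/5}\le C|\operatorname{supp}f|^{1/3}\|f\|_2. \tag{1.1}
$$
Let $\mathcal Rf$ be the electric field of $f$ in vacuum. It is linear in $f$, with $\operatorname{div}\mathcal Rf=f$ and $\|\mathcal Rf\|_2=\|f\|_*$.

## 2 Model Formulation

Fix $K\ge4$. We assume throughout:

**(A1)** Residue $i$ has a site $a_i\in\mathbb Z^3$, and at most $K$ residues share a site. Each $u\in\mathcal V_i$ has a charge density $\rho_u$, supported in $\Box_1(a_i)$, with $|\rho_u|\le K$.

We set $d_{ij}=\|a_i-a_j\|_\infty$ and $\rho_\sigma=\sum_i\rho_{\sigma_i}$.

**(A2)** The short-range energy is $S(\sigma)=\sum_{i,j}S_{\sigma_i\sigma_j}$. Here $S$ is symmetric, its diagonal is arbitrary, and
$$|S_{uv}|\le K(1+d_{ij})^{-4}\qquad(u\in\mathcal V_i,\ v\in\mathcal V_j,\ i\ne j).$$

The atoms need not lie on a lattice. One takes a unit of length a few times the reach of a side chain and rounds the position of each alpha carbon.

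### 2.1 Quadratic integer programming model

A *Coulomb instance* has energy matrix $E_{uv}=S_{uv}+(\rho_u,\rho_v)_0$. If $x$ is the $0,1$ vector of $\sigma$, then
$$
E(\sigma):=x^TEx=S(\sigma)+\|\rho_\sigma\|_*^2,\qquad val_{IQP}:=\min_\sigma E(\sigma).
$$
The instance has *fixed charges* if $\int\rho_u$ is constant on each $\mathcal V_i$.

This covers matrices with bounded off-diagonal entries that, for distant residues, are sums of Lennard-Jones and point-charge terms. Indeed, by Newton's theorem, spreading each atomic charge over a small ball does not alter distant interactions. The case $\rho\equiv0$ is also included.

### 2.2 Implicit solvent model

A *solvated instance* has energy $E(\sigma)=S(\sigma)+W(\sigma)$, where
$$
W(\sigma)=\min\Big\{\int\alpha_\sigma(x)|D|^2+\Psi_\sigma(x,q)\,dx:\ D\in L^2(\mathbb R^3;\mathbb R^3),\ q\in L^1_{\rm loc},\ \operatorname{div}D+q=\rho_\sigma\Big\}. \tag{2.1}
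$$
Here $D$ is the displacement field, $\alpha_\sigma$ is the inverse permittivity, and $-q$ is the charge of the mobile ions. We require:

**(A3)** The functions $\alpha_\sigma,\Psi_\sigma$ are Borel, and $1/K\le\alpha_\sigma\le K$. Each $\Psi_\sigma(x,\cdot):\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and it is superlinear uniformly in $x$. Also $\Psi_\sigma(x,0)=0$ and $\Psi_\sigma(x,2q)\le K\Psi_\sigma(x,q)$. The *medium* $(\alpha_\sigma(x),\Psi_\sigma(x,\cdot))$ depends only on those $\sigma_i$ with $a_i\in\Box_1(x)$.

The pair $(\mathcal R\rho_\sigma,0)$ is feasible in (2.1), and the minimum is attained by the direct method. Three cases are relevant.

- If $\alpha=1$ and $\Psi=\infty$ for $q\neq0$, then $W(\sigma)=\|\rho_\sigma\|_*^2$.
- If $\alpha=1$ and $\Psi=q^2/\kappa^2$, then $W(\sigma)=(\rho_\sigma,\rho_\sigma)_\kappa$, by the Fourier transform. The constant in (A3) does not depend on $\kappa$.
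- If $\Psi_\sigma(x,\cdot)$ is the convex conjugate of $\lambda_\sigma(x)(\cosh t-1)$, where $0\le\lambda_\sigma\le K$ is the ion accessibility, then (2.1) is the dual form of the nonlinear Poisson–Boltzmann energy [19], up to units. The doubling constant is $4$.

### 2.3 Relaxations with cuts of order $k$

Let $k\ge2$. For each set $I$ of at most $k$ residues, let $\mu_I$ be a probability distribution on $\prod_{i\in I}\mathcal V_i$. We require that $\mu_{I'}$ be the marginal of $\mu_I$ whenever $I'\subseteq I$. These are the Sherali–Adams constraints [23].

For $u\in\mathcal V_i$ and $v\in\mathcal V_j$ with $i\neq j$, put $y_u=\bar Y_{uu}=\mu_i(u)$ and $\bar Y_{uv}=\mu_{ij}(u,v)$. All other entries of $\bar Y$ are zero. The relaxation is
$$
\text{(SDP-}k\text{)}\qquad val_k=\min_\mu\ \langle E,\bar Y\rangle\quad\text{s.t.}\quad Y=\begin{bmatrix}1&y^T\\y&\bar Y\end{bmatrix}\succeq0 .
$$
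Dropping $Y\succeq0$ gives the linear program LP-$k$. The program SDP-2 is the facially reduced relaxation of [6] with all of its nonnegativity cuts, and LP-2 is the pairwise linear relaxation; see [17].

## 3 Local Optimality with Long-Range Forces

In this section we show that a conformation that cannot be improved inside any region of a fixed size is nearly a GMEC.

**Definition 3.1.** *A conformation $\sigma$ is $(r,\gamma)$-locally optimal if*
$$E(\tau)\ge E(\sigma)-\gamma\operatorname{dist}(\sigma,\tau)$$
*whenever all residues $i,j$ at which $\tau$ differs from $\sigma$ satisfy $d_{ij}\le r$.*

### 3.1 Needles adapted to a field

**Lemma 3.2.** *Let $1/\eta\ge10$ be an integer, let $G\in L^2(\mathbb R^3;\mathbb R^3)$, and let $e$ be a finite Borel measure on $\mathbb R^3$. There are a grid of half-open cubes of side $\ell$, with $\eta^{-7}\le\ell\le\eta^{-7\eta^{-5}}$, and a family of disjoint open boxes $B$, each of volume $\eta^7\ell^3$ and each inside one cube, with the following properties. Put $h=\eta^4\ell$.*

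1. *Each $B$ has a smooth function $\chi_B:\mathbb R^3\to[0,1]$ with $|\nabla\chi_B|\le C/h$ and $|\nabla^2\chi_B|\le C/h^2$. It equals $0$ within distance $h$ of the complement $B^c$, and $1$ at distance at least $2h$ from $B^c$.*
2. *Call the set of points at distance at least $3h$ from $B^c$ the core of $B$. The set $Z$ of points in no core satisfies $e(Z)\le C\eta\,e(\mathbb R^3)$.*
3. $\sum_B\|G\cdot\nabla\chi_B\|_*^2\le C\eta\|G\|_2^2$.

*Proof.* Take nested grids of sides $\eta^{-7j}$, for $0\le j\le\eta^{-5}$, with a common uniformly random translation. Let $G_j$ be obtained by averaging $G$ over the cubes of grid $j$. The differences $G_{j-1}-G_j$ are orthogonal, and their squared norms sum to at most $\|G\|_2^2$. Choose $j$ uniformly from $\{1,\dots,\eta^{-5}\}$ and put $\ell=\eta^{-7j}$.

On a cube $Q$ of grid $j$, the field $G_j$ is a constant $v_Q$. Tile space by boxes of size $\eta^3\ell\times\eta^3\ell\times\eta\ell$ whose long side is parallel to $v_Q$, or to any direction if $v_Q=0$. Translate this tiling uniformly at random and keep the boxes contained in $Q$.

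A given point lies in $Z$ only if it is within $2\eta\ell$ of the boundary of its cube, or within $3h$ of the boundary of its box. This has probability at most $C\eta$. By Markov's inequality, some outcome satisfies both Item 2 and
$$\|G_{j-1}-G_j\|_2^2\le3\eta^5\|G\|_2^2. \tag{3.1}$$
Fix this outcome. A product of three one-dimensional cutoffs along the axes of $B$ gives Item 1.

For Item 3, write $G=G_j+(G_{j-1}-G_j)+(G-G_{j-1})$, and note that $|B|^{1/3}\le h/\eta^2$. The function $v_Q\cdot\nabla\chi_B$ is bounded by $C|v_Q|/h$. It is supported on two slabs at the ends of $B$, of total volume $2\eta^{10}\ell^3$. The $L^{6/5}$ bound in (1.1) gives
$$
\|G_j\cdot\nabla\chi_B\|_*^2\le C|v_Q|^2h^{-2}(\eta^{10}\ell^3)^{5/3}=C\eta^{5/3}\|G_j\|_{L^2(B)}^2 .
$$
The $L^2$ bound in (1.1) gives
$$
\|(G_{j-1}-G_j)\cdot\nabla\chi_B\|_*^2\le C\eta^{-4}\|G_{j-1}-G_j\|^2_{L^2(B)}.
$$
Finally, $G-G_{j-1}$ has mean zero on cubes of side $\eta^3h$, and those cubes that meet $\operatorname{supp}\chi_B$ lie in $B$. If $\|\nabla\phi\|_2\le1$, then
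$$\|\nabla(\phi\nabla\chi_B)\|_2\le C\big(h^{-1}+h^{-2}|B|^{1/3}\|\phi\|_6\big)\le C/(\eta^2h).$$
Applying the Poincaré inequality to $\phi\nabla\chi_B$ on each small cube therefore gives
$$
\|(G-G_{j-1})\cdot\nabla\chi_B\|_*^2\le C\eta^2\|G-G_{j-1}\|^2_{L^2(B)}.
$$
Sum the three bounds over $B$ and use (3.1). □

### 3.2 Hybrid conformations

Fix two conformations $\sigma,\tau$ of a solvated instance. Let $(D_\sigma,q_\sigma)$ and $(D_\tau,q_\tau)$ be minimizers in (2.1), and let $w_\sigma,w_\tau\ge0$ be the corresponding integrands. Put
$$
D=D_\tau-D_\sigma,\qquad\delta_i=\rho_{\tau_i}-\rho_{\sigma_i},\qquad s_i=\sum_j(S_{\tau_i\tau_j}-S_{\sigma_i\sigma_j}),
$$
and define the measure
$$
e(A)=\#\{i:a_i\in A\}+\int_A(w_\sigma+w_\tau).
$$

Let $\psi_z$, $z\in\mathbb Z^3$, be the trilinear hat functions. They are supported in $\Box_1(z)$, sum to $1$, and reproduce affine functions. Given a finitely supported $\chi:\mathbb Z^3\to[0,1]$, let $\tilde\chi=\sum_z\chi(z)\psi_z$. Let $\theta_i$ be the average of $\chi$ over the lattice points of $\Box_2(a_i)$. Define
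$$
f_\chi=\sum_i(\theta_i-\tilde\chi)\delta_i-\nabla\tilde\chi\cdot D,
$$
$$
L(\chi)=\sum_i\theta_is_i+\int\tilde\chi\,(w_\tau-w_\sigma)+2\int\alpha_\sigma D_\sigma\cdot\mathcal Rf_\chi .
$$
The quantities $\theta_i$, $f_\chi$ and $L(\chi)$ are linear in $\chi$.

We build a random conformation $\omega$ as follows. Independently, give each lattice point $z$ a uniform label in $[0,1]$ and a coin $\beta_z\in\{0,1\}$ of mean $\chi(z)$. Residue $i$ *switches* if the lattice point of $\Box_2(a_i)$ with the least label has coin $1$. This happens with probability $\theta_i$. Set $\omega_i=\tau_i$ if $i$ switches, and $\omega_i=\sigma_i$ otherwise.

Call $z$ *pure* if $\chi\equiv0$ or $\chi\equiv1$ on the lattice points of $\Box_4(z)$, and *mixed* otherwise. Let
$$
M_\chi=\bigcup_{z\text{ mixed}}\Box_2(z),\qquad N_\chi=\bigcup_{\chi(z)>0}\Box_6(z),\qquad X_\chi=\|f_\chi\|_*^2+e(M_\chi),
$$
$$
\Pi_\chi=\sum_{i\ne j}(1+d_{ij})^{-4}\Pr[\text{exactly one of }i,j\text{ switches}].
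$$

**Lemma 3.3.** *We have*
$$
\mathbb E\,E(\omega)-E(\sigma)\le L(\chi)+C\operatorname{err}(\chi),\qquad\operatorname{err}(\chi):=X_\chi+\sqrt{X_\chi\,e(N_\chi)}+\Pi_\chi .
$$

*Proof.* The quantity
$$S_{\omega_i\omega_j}-S_{\sigma_i\sigma_j}-\mathbf 1[i\text{ switches}]\,(S_{\tau_i\tau_j}-S_{\sigma_i\sigma_j})$$
vanishes unless exactly one of $i,j$ switches. By (A2),
$$\mathbb E\,S(\omega)-S(\sigma)\le\sum_i\theta_is_i+C\Pi_\chi. \tag{3.2}$$

To bound $W(\omega)$ we construct a feasible pair for (2.1). Let $F_z$ be the event that $z$ has the least of the $729$ labels in $\Box_4(z)$. Set
$$
(\xi_z,\xi'_z)=\begin{cases}(\chi(z),\,1-\chi(z))&\text{if $z$ is pure},\\729\cdot\mathbf 1_{F_z}\,(\beta_z,\,1-\beta_z)&\text{if $z$ is mixed},\end{cases}
$$
and let $\xi=\sum\xi_z\psi_z$ and $\xi'=\sum\xi'_z\psi_z$. Then $\mathbb E\xi=\tilde\chi$ and $\mathbb E\xi'=1-\tilde\chi$.

If $\xi_z>0$, then every residue with site in $\Box_2(z)$ switches. Hence $\omega$ has the medium and charge density of $\tau$ wherever $\xi>0$. Likewise, it has those of $\sigma$ wherever $\xi'>0$. Put
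$$D'=\xi D_\tau+\xi'D_\sigma,\qquad q'=\xi q_\tau+\xi'q_\sigma .$$
The defect in the constraint of (2.1) is
$$
f:=\rho_\omega-\operatorname{div}D'-q'=\rho_\omega-\xi\rho_\tau-\xi'\rho_\sigma-\nabla\xi\cdot D_\tau-\nabla\xi'\cdot D_\sigma ,
$$
and $\mathbb Ef=f_\chi$.

Consider a unit cell of the lattice whose corners are all pure. On it, $(\xi,\xi')$ is constantly $(1,0)$ or constantly $(0,1)$. Thus $f=0$ there, and the energy density of $(D',q')$ in the medium of $\omega$ equals $w_\sigma+\tilde\chi(w_\tau-w_\sigma)$.

Any other cell $T$ has its closed unit neighbourhood $T^+$, in the maximum norm, inside $M_\chi$. On $T$ the energy density is at most $C(w_\sigma+w_\tau)$. For the ionic term this follows from
$$\Psi_\omega(x,q')\le\tfrac12\Psi_\omega(x,2\xi q_\tau)+\tfrac12\Psi_\omega(x,2\xi'q_\sigma),$$
the agreement of media noted above, and the doubling condition. Also $\|f\|^2_{L^2(T)}\le Ce(T^+)$.

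The functions $(f-f_\chi)\mathbf 1_T$ have mean zero, and two of them are independent when their cells are more than $8$ apart in the maximum norm. Expanding the square and using (1.1) on each cell gives
$$
\mathbb E\|f\|_*^2\le\|f_\chi\|_*^2+C\sum_Te(T^+)\le CX_\chi. \tag{3.3}
$$

The pair $(D'+\mathcal Rf,\,q')$ is feasible for $W(\omega)$. Therefore
$$
W(\omega)\le W(\sigma)+\int\tilde\chi(w_\tau-w_\sigma)+Ce(M_\chi)+2\int\alpha_\omega D'\cdot\mathcal Rf+K\|f\|_*^2 .
$$
The field $\alpha_\omega D'-\alpha_\sigma D_\sigma$ vanishes outside $N_\chi$ and has $L^2$ norm at most $Ce(N_\chi)^{1/2}$. So replacing $\alpha_\omega D'$ by $\alpha_\sigma D_\sigma$ costs at most $Ce(N_\chi)^{1/2}\|f\|_*$. Take expectations, and use (3.2) and (3.3). □

### 3.3 From local to global optimality

**Theorem 3.4.** *For each $\varepsilon\in(0,1)$ there is an integer $r\le\exp(C\varepsilon^{-11})$, depending only on $\varepsilon$ and $K$, with the following property. If $\gamma\geq 0$ and $\sigma$ is $(r,\gamma)$-locally optimal for a solvated instance, then for every $\tau$,*
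$$
E(\sigma)\le E(\tau)+\gamma p+\varepsilon\big(p+W(\sigma)+W(\tau)\big).
$$

*Proof.* Use the notation of Section 3.2, and put $\bar e=e(\mathbb R^3)=p+W(\sigma)+W(\tau)$. Define
$$G(x)=D(x)+\sum_i(x-a_i)\delta_i(x).$$
Then $\|G\|_2^2\le C\bar e$. Apply Lemma 3.2 to $G$ and $e$, with $\eta$ to be chosen, and set $r=\eta^{-7\eta^{-5}}$. Note that $h\ge\eta^{-3}\ge1000$.

We split the constant function $1$ on $\mathbb Z^3$ into *pieces*. These are the restrictions of the $\chi_B$, with coefficient $1$, and the indicators of single points $z$, with coefficient $1-\sum_B\chi_B(z)$. Each piece is supported in one cube of the grid. The residues that a piece can switch have their sites in $B$ or in $\Box_2(z)$, respectively. So local optimality and Lemma 3.3 give, for every piece $\chi$,
$$
-\gamma\sum_i\theta_i\le L(\chi)+C\operatorname{err}(\chi). \tag{3.4}
$$
We claim that the errors, weighted by the coefficients, sum to at most $C\sqrt\eta\,\bar e$.

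*Needles.* Let $\chi=\chi_B$. By Taylor's theorem, $\nabla\tilde\chi=\nabla\chi_B+O(h^{-2})$, and on $\Box_1(a_i)$,
$$\theta_i-\tilde\chi(x)=-\nabla\chi_B(x)\cdot(x-a_i)+O(h^{-2}).$$
Hence
$$|f_\chi+G\cdot\nabla\chi_B|\le Ch^{-2}\Big(|D|+\sum_{a_i\in B}|\delta_i|\Big)\mathbf 1_B .$$
Since $|B|^{1/3}h^{-2}\le\eta$, (1.1) gives
$$\|f_\chi\|_*\le\|G\cdot\nabla\chi_B\|_*+C\eta\,e(B)^{1/2}.$$
Moreover, $N_\chi\subseteq B$ and $M_\chi\subseteq B\cap Z$. Lemma 3.2 now yields $\sum_BX_{\chi_B}\le C\eta\bar e$. By the Cauchy–Schwarz inequality, $\sum_B\sqrt{X_{\chi_B}e(B)}\le C\sqrt\eta\,\bar e$.

*Single points.* If $z$ has a positive coefficient, then $\Box_7(z)\subseteq Z$. For this piece, $X_\chi$ and $e(N_\chi)$ are both at most $Ce(\Box_7(z))$. These bounds sum to at most $Ce(Z)\le C\eta\bar e$.

*The terms $\Pi_\chi$.* The probability that exactly one of $i,j$ switches is at most $\theta_i+\theta_j$. Its weighted sum over all pieces is therefore at most $2$. This sum is $0$ if $a_i$ lies in a core and $d_{ij}\le h/4$. So the weighted sum of the $\Pi_\chi$ is at most $Ce(Z)+Cp/h\le C\eta\bar e$. This proves the claim.

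There are infinitely many pieces, so we add up (3.4) with a cutoff. Let $\zeta(x)=\min\{1,\max\{0,2-|x|/t\}\}$. Multiply (3.4) by the coefficient of the piece and by the value of $\zeta$ at the centre of its cube. By linearity,
$$-\gamma p\le L(\chi^t)+C\sqrt\eta\,\bar e,$$
where $\chi^t(z)$ is the value of $\zeta$ at the centre of the cube containing $z$.

For large $t$, all $\theta_i$ equal $1$ and $f_{\chi^t}=-\nabla\tilde\chi^t\cdot D$. The gradient is at most $C\ell/t$ and is supported in $t/2\le|x|\le3t$. By (1.1) and Hölder's inequality,
$$\|f_{\chi^t}\|_*\le C\|\nabla\tilde\chi^t\|_3\,\|D\|_{L^2(|x|\ge t/2)}\le C\ell\,\|D\|_{L^2(|x|\ge t/2)}\to0 .$$
Dominated convergence now gives $L(\chi^t)\to E(\tau)-E(\sigma)$ as $t\to\infty$. Choose $1/\eta=\lceil C/\varepsilon^2\rceil$ with $C$ large. Then $\log r\le C\varepsilon^{-11}$, and the theorem follows. □

**Corollary 3.5.** *Consider solvated instances with $|S_{uu}|\le K$, and let $val=\min E$. For fixed $K$, $m$ and $\varepsilon>0$, a conformation with energy at most $val+\varepsilon(p+|val|)$ can be found using $O(p^3)$ evaluations of $E$.*

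*Proof.* Assume $\varepsilon\le1/2$, and take $r$ from Theorem 3.4. While the current $\sigma$ is not $(r,\varepsilon)$-locally optimal, move to a conformation that violates Definition 3.1. Each search takes at most $p\,m^{Cr^3}$ evaluations, and each move gains more than $\varepsilon$. Since $|S(\sigma)|\le Cp$ and $0\le W(\sigma)\le K\|\rho_\sigma\|_*^2\le Cp^2$, there are $O(p^2)$ moves.

At termination, Theorem 3.4 and $W\le E+Cp$ give
$$(1-\varepsilon)(E(\sigma)-val)\le C\varepsilon p+2\varepsilon|val|.$$
Rescale $\varepsilon$. □

## 4 Exactness of the SDP Relaxation

From now on the instance is a Coulomb instance. The main result is that a feasible point of SDP-$k$ can undercut the GMEC by at most $\varepsilon$ times the weight that it places off the GMEC. We first subtract a positive semidefinite form from the energy, and then round what remains.

### 4.1 Removing the long-range part

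Fix a conformation $\sigma$. For $u\in\mathcal V_i$, let $\delta_u=\rho_u-\rho_{\sigma_i}$, and let $g_u$ be the change in energy when $\sigma_i$ alone is replaced by $u$. For $0\le\kappa\le1$ define
$$
\Lambda_{uv}=(\delta_u,\delta_v)_0-(\delta_u,\delta_v)_\kappa,\qquad E^\kappa(\tau)=E(\tau)-\sum_{i,j}\Lambda_{\tau_i\tau_j}.
$$
Then $\Lambda\succeq0$. The two kernels differ pointwise by at most $\kappa/4\pi$, so $|\Lambda_{uv}|\le C\kappa$. Comparison with a screened kernel is classical [9]. The energy $E^\kappa$ retains the far field of $\sigma$ as a linear term, in the spirit of local molecular field theory [22].

For $u\in\mathcal V_i$ and $v\in\mathcal V_j$ with $i\ne j$, let
$$S'_{uv}=S_{uv}-S_{u\sigma_j}-S_{\sigma_iv}+S_{\sigma_i\sigma_j},\qquad J^\kappa_{uv}=S'_{uv}+(\delta_u,\delta_v)_\kappa .$$
Both vanish if $u=\sigma_i$ or $v=\sigma_j$. Expanding each pair term about $\sigma$ gives
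$$
E^\kappa(\tau)-E(\sigma)=\sum_i(g_{\tau_i}-\Lambda_{\tau_i\tau_i})+\sum_{i\ne j}J^\kappa_{\tau_i\tau_j}. \tag{4.1}
$$
Equivalently, with $\delta_\tau=\sum_i\delta_{\tau_i}$,
$$
E^\kappa(\tau)-E(\sigma)=\sum_i\big(g_{\tau_i}-\|\delta_{\tau_i}\|_*^2\big)+\sum_{i\ne j}S'_{\tau_i\tau_j}+(\delta_\tau,\delta_\tau)_\kappa. \tag{4.2}
$$
We have the bounds
$$
|J^\kappa_{uv}|\le C\kappa^{-3}(1+d_{ij})^{-4}\qquad(\kappa>0), \tag{4.3}
$$
$$
|J^\kappa_{uv}|\le C(1+d_{ij})^{-3}(1+\kappa d_{ij})^{-1}\qquad(\text{fixed charges}). \tag{4.4}
$$
Both are immediate for $d_{ij}\le2$. For larger distances, (4.3) follows from $\exp(-\kappa t)/t\le C\kappa^{-3}t^{-4}$. For (4.4), each $\delta_u$ has integral zero. Hence $(\delta_u,\delta_v)_\kappa$ is controlled by the Hessian of the kernel, which at distance $t$ is at most $C(1+\kappa t)^2\exp(-\kappa t)/t^3$.

**Lemma 4.1.** *For each $\varepsilon\in(0,1)$ there are $r$ and $\kappa\in(0,1]$, depending only on $\varepsilon$ and $K$ and with $r,1/\kappa\le\exp(C\varepsilon^{-11})$, such that every $(r,\varepsilon)$-locally optimal $\sigma$ satisfies*
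$$E(\tau)\ge E^\kappa(\tau)\ge E(\sigma)-C\varepsilon\operatorname{dist}(\sigma,\tau)\qquad\text{for all }\tau .$$

*Proof.* The first inequality holds because $\Lambda\succeq0$. Take $r$ from Theorem 3.4 with constant $4K$, and put $\kappa=\varepsilon/r^3$. A change allowed in Definition 3.1 involves $d\le Cr^3$ residues, and for it $E-E^\kappa\le C\kappa d^2\le C\varepsilon d$. Thus $\sigma$ is $(r,C\varepsilon)$-locally optimal for $E^\kappa$.

Now fix any $\tau$. Put $d=\operatorname{dist}(\sigma,\tau)$, $w=(\delta_\tau,\delta_\tau)_\kappa$ and $F=E^\kappa(\tau)-E(\sigma)$. Freeze the residues at which $\tau$ agrees with $\sigma$. On the other $d$ residues, (4.2) defines a solvated instance with constant $4K$, charges $\delta_u$, $\alpha=1$ and $\Psi=q^2/\kappa^2$. In that instance $W(\sigma)=0$ and $W(\tau)=w$. Theorem 3.4 gives
$$F\ge-C\varepsilon d-\varepsilon w .$$
Local optimality also gives $g_u\ge-\varepsilon$, so (4.2) yields $F\ge w-Cd$. Hence either $F\ge0$ or $w\le Cd$. In both cases $F\ge-C\varepsilon d$. □

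### 4.2 Rounding across scales

The range $1/\kappa$ is exponentially large, but the order of the cuts needs to grow only as a power of its logarithm. The rounding combines randomly shifted dyadic cubes [3] with the conditioning method of [4].

Given $\mu$ and $\sigma$, write $\pi_i=1-\mu_i(\sigma_i)$ and $\bar\pi=\sum_i\pi_i$. Suppose that a distribution $\nu$ on conformations has marginals $\nu_i=\mu_i$. Then $\mu_{ij}$ and $\nu_{ij}$ both give $(\sigma_i,\sigma_j)$ mass at least $1-\pi_i-\pi_j$, so
$$\|\mu_{ij}-\nu_{ij}\|_1\le2(\pi_i+\pi_j). \tag{4.5}$$

**Lemma 4.2.** *Let $\varepsilon\in(0,1)$, $R\ge2$ and $k\ge Cm^2(\varepsilon^{-1}\log_2R)^{11}$. For every $\sigma$ and every $\mu$ feasible for LP-$k$, there is a distribution $\nu$ on conformations with $\nu_i=\mu_i$ for all $i$ and*
$$
\sum_{i\ne j,\ d_{ij}\le R}(1+d_{ij})^{-3}\|\mu_{ij}-\nu_{ij}\|_1\le C\varepsilon\bar\pi .
$$

*Proof.* Put
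$$b=\lceil\varepsilon^{-1}\log_2R\rceil,\qquad H=\lceil\log_2(b(1+R))\rceil\le Cb,\qquad t=m^2b^{10}.$$
The hypothesis gives $k\ge(H+1)t+2$. Partition $\mathbb Z^3$ into nested cubes of sides $2^H,2^{H-1},\dots,1$, shifted by a uniformly random integer vector modulo $2^H$.

*Choice of conditioning sets.* Let a cube $Q$ contain $p_Q\geq 1$ residues. Let $U$ be the set of their rotamers, and let $\pi_Q$ be the sum of their $\pi_i$. Write $x_u$ for the indicator that $u$ is chosen. For a set $A$ of residues, define
$$
V(A)=\sum_{v\in U}\mathbb E\operatorname{Var}(x_v\mid\tau_A),\qquad\Gamma(A)=\sum_{u,v\in U}\mathbb E\,|\operatorname{Cov}(x_u,x_v\mid\tau_A)| .
$$
Each term that we use involves at most $k$ residues and is computed from $\mu$. We have $0\le V(A)\le V(\emptyset)\le2\pi_Q$.

For $u\in\mathcal V_i$, conditioning on $\tau_i$ reduces a variance at least as much as linear regression on $x_u$ does. So, with $0/0=0$,
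$$
V(A)-V(A\cup\{i\})\ge\sum_{v\in U}\mathbb E\frac{\operatorname{Cov}(x_u,x_v\mid\tau_A)^2}{\operatorname{Var}(x_u\mid\tau_A)} .
$$
Summing over $u\in U$ and applying the Cauchy–Schwarz inequality gives
$$\Gamma(A)^2\le|U|^2\,V(A)\max_{a_i\in Q}\big(V(A)-V(A\cup\{i\})\big).$$

We choose sets $A_Q$ from the top down. Start with the set of the parent of $Q$, or with $\emptyset$ at the top. Add residues of $Q$ one at a time, as long as some addition lowers $V$ by more than $2\pi_Q/t$. Fewer than $t$ residues are added. Thus $|A_Q|\le k-2$ and
$$\Gamma(A_Q)\le2m\,p_Q\pi_Q/\sqrt t=2p_Q\pi_Q/b^5. \tag{4.6}$$

*Sampling.* Proceed from the top down. Sample the rotamers of the new residues in $A_Q$ from $\mu$, conditioned on the rotamers of the parent's set. Then sample each remaining residue conditioned on the set of its smallest cube. Use fresh randomness at every step.

For each residue $i$ in $Q$, the pair $(\tau_{A_Q},\tau_i)$ then has the law prescribed by $\mu$. If $Q$ is the smallest cube containing $a_i$ and $a_j$, then the sampled $\tau_i,\tau_j$ are independent given $\tau_{A_Q}$. For the given shift it follows that
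$$\|\mu_{ij}-\nu_{ij}\|_1\le\sum_{u\in\mathcal V_i,\,v\in\mathcal V_j}\mathbb E\,|\operatorname{Cov}(x_u,x_v\mid\tau_{A_Q})|. \tag{4.7}$$

*The error.* Consider a pair with $d_{ij}\le R$, and let $n\le H$ be least with $2^n\ge b(1+d_{ij})$. Call the pair *good* if it shares a cube of side $2^n$. The smallest common cube $Q$ of a good pair has $p_Q\le8Kb^3(1+d_{ij})^3$. By (4.6) and (4.7), the good pairs contribute at most
$$\sum_Q\frac{8Kb^3}{p_Q}\,\Gamma(A_Q)\le\frac{C(H+1)\bar\pi}{b^2}\le C\varepsilon\bar\pi .$$
A pair fails to be good with probability at most $3/b$. By (4.5), such pairs contribute at most $Cb^{-1}\bar\pi\log_2R\le C\varepsilon\bar\pi$ in expectation. Fix a shift for which the total is at most its expectation. □

### 4.3 Exactness

**Theorem 4.3.** *Let $\sigma$ be a GMEC of a Coulomb instance. Every feasible point of SDP-$k$ satisfies*
$$
\langle E,\bar Y\rangle\ge val_{IQP}-\varepsilon\sum_{i=1}^p(1-y_{\sigma_i}) \tag{4.8}
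$$
*in each of the following cases, where $C$ depends only on $K$:*

1. *the charges are fixed, $0<\varepsilon<1$, and $k\ge Cm^2\varepsilon^{-132}$;*
2. *$0<\varepsilon<1$ and $k\ge m^2\exp(C\varepsilon^{-11})$;*
3. *$\varepsilon\ge C$ and $k\ge2$.*

*Proof.* The sum in (4.8) is $\bar\pi$. Since $\bar Y\succeq0$ and $\Lambda\succeq0$, we have $\langle\Lambda,\bar Y\rangle\ge0$. This is the only use of the semidefinite constraint.

The expansion (4.1) was made one pair at a time, so it can be averaged against the consistent marginals $\mu_i,\mu_{ij}$. Hence
$$
\langle E,\bar Y\rangle\ge\langle E-\Lambda,\bar Y\rangle=E(\sigma)+\sum_uy_u(g_u-\Lambda_{uu})+\sum_{i\ne j}\mathbb E_{\mu_{ij}}J^\kappa. \tag{4.9}
$$
For Item 3, take $\kappa=1$. We have $g_u\ge0$ and $\sum_uy_u\Lambda_{uu}\le C\bar\pi$. By (4.3), $|\mathbb E_{\mu_{ij}}J^1|\le C(1+d_{ij})^{-4}\pi_i$. Summing proves Item 3.

For the other items, take $\kappa$ from Lemma 4.1, which applies to any GMEC. Let $\nu$ be a distribution on conformations with $\nu_i=\mu_i$. Then $\mathbb E_\nu\operatorname{dist}(\sigma,\tau)=\bar\pi$, so $\mathbb E_\nu E^\kappa\ge E(\sigma)-C\varepsilon\bar\pi$. Comparing (4.9) with the $\nu$-average of (4.1) gives
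$$
\langle E,\bar Y\rangle\ge E(\sigma)-C\varepsilon\bar\pi-\sum_{i\ne j}\|\mu_{ij}-\nu_{ij}\|_1\max_{u\in\mathcal V_i,\,v\in\mathcal V_j}|J^\kappa_{uv}|. \tag{4.10}
$$

For Item 1, take $\nu$ from Lemma 4.2 with $R=2/(\kappa\varepsilon)$. Since $\log_2R\le C\varepsilon^{-11}$, order $Cm^2\varepsilon^{-132}$ suffices. By (4.4), the pairs with $d_{ij}\le R$ contribute at most $C\varepsilon\bar\pi$ to the sum in (4.10). By (4.4) and (4.5), the remaining pairs contribute at most $C\bar\pi/(\kappa R)\le C\varepsilon\bar\pi$.

For Item 2, apply Lemma 4.2 with accuracy $\varepsilon\kappa^3$ and $R=2/(\varepsilon\kappa^3)$, and use (4.3) in place of (4.4). The near pairs contribute at most $C\varepsilon\bar\pi$, and the far pairs at most $C\kappa^{-3}\bar\pi/R\le C\varepsilon\bar\pi$.

In both cases, rescaling $\varepsilon$ gives (4.8). □

**Corollary 4.4.** *In each case of Theorem 4.3,*
$$0\le val_{IQP}-val_k\le\varepsilon p .$$
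*Suppose in addition that $E(\tau)\ge E(\sigma)+\Delta\operatorname{dist}(\sigma,\tau)$ for all $\tau$, with $\Delta>\varepsilon$. Then SDP-$k$ has the unique optimal matrix*
$$Y=\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^T,$$
*where $x$ is the $0,1$ vector of $\sigma$.*

*Proof.* The first claim follows from $\bar\pi\le p$. For the second, subtract $\Delta$ from $E_{uu}$ for every rotamer $u$ outside $\sigma$. This is a Coulomb instance with the same $K$, and $\sigma$ is still a GMEC. Applied to it, (4.8) reads
$$\langle E,\bar Y\rangle\ge E(\sigma)+(\Delta-\varepsilon)\bar\pi.$$
So every optimal point has $\bar\pi=0$. □

**Remark 4.5.** *The proof uses cuts of order greater than two only on residues inside a cube of side $2^H$. For fixed $K$, $m$ and $\varepsilon$, there are $O(p)$ such cuts.*

## 5 Implementation

A conformation can be found without solving SDP-$k$. Lemma 4.1 reduces the task to local search, and Lemma 4.2 lets us search each region by linear programming.

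**Algorithm 1.** The inputs are $E$ and the sites. The parameters are $\gamma$, $r$ and $k$.

1. Choose each $\sigma_i$ to minimize $E_{uu}$ over $\mathcal V_i$.
2. For each $i$, freeze the residues $j$ with $d_{ij}>r$ at $\sigma_j$. On the others, solve LP-$k$ for the objective $E(\tau)-E(\sigma)+\gamma\operatorname{dist}(\sigma,\tau)$.
3. If all $p$ optimal values are $0$, return $\sigma$.
4. Otherwise, round a solution of negative value to a conformation $\tau$ with $E(\tau)-E(\sigma)+\frac\gamma2\operatorname{dist}(\sigma,\tau)<0$. Set $\sigma\leftarrow\tau$ and go to Step 2.

**Theorem 5.1.** *Fix $K$ and $m$. Given the sites and the rational matrix $E$ of a Coulomb instance with fixed charges, and $\varepsilon\in(0,1)$, Algorithm 1 with suitable parameters returns a conformation $\sigma$ such that*
$$E(\tau)\ge E(\sigma)-\varepsilon\operatorname{dist}(\sigma,\tau)\qquad\text{for all }\tau. \tag{5.1}$$
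*It is deterministic and takes time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length. In particular:*

1. *$E(\sigma)\le val_{IQP}+\varepsilon p$;*
2. *$\sigma$ is a GMEC once the self energies of its rotamers are lowered by $\varepsilon$;*
3. *$\sigma$ is the GMEC of the given instance if its margin exceeds $\varepsilon$.*

*Proof.* Take a rational $\gamma$ of order $\varepsilon/C$, and take $r$ from Lemma 4.1 with accuracy $\gamma$. If the algorithm stops, then $\sigma$ is $(r,\gamma)$-locally optimal, and Lemma 4.1 gives (5.1). The three consequences follow directly from (5.1).

Choose $k$ by Lemma 4.2 with $R=2r$ and accuracy $\gamma/C$. Then $k=\mathrm{poly}(1/\varepsilon)$. Each linear program involves at most $Cr^3$ residues, so it has $2^{\mathrm{poly}(1/\varepsilon)}$ variables and constraints.

Suppose that $\mu$ has negative value. Use (4.1) and (4.4) with $\kappa=0$. For a suitable $C$, replacing $\mu$ by the distribution $\nu$ of Lemma 4.2 changes the expected energy by at most $\gamma\bar\pi/2$. Thus
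$$\mathbb E_\nu\big[E(\tau)-E(\sigma)+\tfrac\gamma2\operatorname{dist}(\sigma,\tau)\big]<0 .$$
To find $\tau$, try all $8^H$ shifts, construct the sets $A_Q$, and apply the method of conditional expectations in the sampling order. The conditional law of a pair depends only on its two chains of cubes. It is therefore computable from $\mu$ with $m^{O(k)}$ rational operations.

The off-diagonal entries of $E$ that occur in conformations are bounded, so Step 1 starts within $Cp^2$ of the optimum. Each pass gains more than $\gamma/2$. Hence there are $O(p^2/\gamma)$ passes. □

## 6 Limits of the Relaxations

### 6.1 Linear cuts alone do not suffice

**Proposition 6.1.** *Let $\Delta\ge0$. For arbitrarily large $p$ there is a Coulomb instance with fixed charges, $K=16$, $m=3$, margin $\Delta$ and $val_{IQP}=0$, such that for every $k\ge2$ the value of LP-$k$ is at most*
$$\big(\Delta+C-c\,k^{-2}\log p\big)\,p .$$
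*Here $c>0$ is an absolute constant. If the net charges may vary, then $\log p$ can be replaced by $p^{2/3}$.*

*Proof.* Place one residue at each point of $\{1,\dots,N\}^3$. Let $\varphi$ consist of charges $+1$ and $-1$, spread uniformly over the balls of radius $1/4$ centred at $\pm(0,0,1/4)$. Put $\varphi_i=\varphi(\cdot-a_i)$. The rotamers of residue $i$ are $s_i\in\{0,1,-1\}$, with density $s_i\varphi_i$. The matrix $S$ is diagonal, with entries $\Delta|s_i|$. Then $s=0$ has energy $0$ and margin $\Delta$.

Let $c_{ij}=(\varphi_i,\varphi_j)_0$, and let $\vartheta$ be the angle between $a_i-a_j$ and the third axis. Taylor expansion gives
$$c_{ij}=\frac{1-3\cos^2\vartheta}{16\pi|a_i-a_j|^3}+O(d_{ij}^{-4}).$$
Hence $\sum_{i\ne j}|c_{ij}|\ge c\,p\log p$ for large $p$.

For $|I|\le k$, define a distribution on $\{\pm1\}^I$ by
$$\mu_I(s)=2^{-|I|}\Big(1-k^{-2}\sum_{i<j\text{ in }I}\operatorname{sign}(c_{ij})s_is_j\Big).$$
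These distributions are nonnegative and consistent, and $\mathbb E\,s_is_j=-k^{-2}\operatorname{sign}(c_{ij})$. Their objective value is $(\Delta+c_{11})p-k^{-2}\sum_{i\ne j}|c_{ij}|$.

For varying charges, let $\varphi$ be a single such ball centred at $0$. Then $c_{ij}=1/(4\pi|a_i-a_j|)$, and the sum is at least $c\,p^{5/3}$. □

By Item 3 of Theorem 4.3 and Corollary 4.4, SDP-2 is already exact on these instances when $\Delta$ is a large enough constant. Every fixed LP-$k$ has an unbounded gap per residue on them.

### 6.2 The order must grow as the margin shrinks

The next example uses the usual parity obstruction; see [13].

**Proposition 6.2.** *For each $k\ge2$ there is an instance with $\rho\equiv0$, $K=4$, $m=2$ and margin at least $\frac12(k+2)^{-5}$, such that $val_k<val_{IQP}$.*

*Proof.* Let $p\in\{k+1,k+2\}$ be odd, and place the residues at consecutive sites on a line. The rotamers are $s_i=\pm1$. Fix $\sigma$ with $\sum_i\sigma_i=1$, and let
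$$E(s)=p^{-4}\Big[\Big(\sum_is_i\Big)^2+\frac{\operatorname{dist}(s,\sigma)}{2p}\Big].$$
Then (A2) holds, $val_{IQP}=p^{-4}$, and $\sigma$ has margin $p^{-5}/2$.

Consider the following distribution on $p-1$ signs. With probability $(p-2)/(p-1)$, take a uniformly random vector of sum zero. Otherwise, take independent uniform signs. This distribution is exchangeable, with means $0$ and pair correlations $-1/(p-1)$. Use its marginals for all $\mu_I$ with $|I|\le k$.

The resulting $p\times p$ correlation matrix is positive semidefinite, and its entries sum to $0$. So $Y\succeq0$, and the objective value is $p^{-4}/4$. □

## 7 Conclusion

Under (A1) and (A2), with bounded rotamer sets and fixed charges, a margin of $\Delta$ per residue makes the SDP relaxation exact at an order polynomial in $1/\Delta$. The order is independent of the size of the protein, and the Coulomb energy needs no cutoff. The semidefinite constraint is essential here. The underlying local-to-global theorem also gives approximation schemes with no margin assumption, including one for conformation-dependent solvent.

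The constants depend on the ceiling on pair energies, and the exponents are large. In Corollary 3.5 the dependence on $1/\varepsilon$ is doubly exponential. Our theorems therefore do not show that order two is exact on the particular proteins tested in [6], and the best exponent in Theorem 4.3 remains open.

## References

[1] T. Akutsu. NP-hardness results for protein side-chain packing. *Genome Informatics*, 8:180–186, 1997.

[2] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan. Bilu-Linial stability, certified algorithms and the independent set problem. arXiv:1810.08414, 2018.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.

[5] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 21(5):643–660, 2012.

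[6] F. Burkowski, Y.-L. Cheung, and H. Wolkowicz. Efficient use of semidefinite programming for selection of rotamers in protein conformations. Technical report, University of Waterloo, 2013.

[7] F. Burkowski, J. Im, and H. Wolkowicz. A Peaceman-Rachford splitting method for the protein side-chain positioning problem. arXiv:2009.01450, 2020.

[8] B. Chazelle, C. Kingsford, and M. Singh. A semidefinite programming approach to side chain positioning with new rounding strategies. *INFORMS J. Comput.*, 16(4):380–392, 2004.

[9] J.G. Conlon, E.H. Lieb, and H.-T. Yau. The $N^{7/5}$ law for charged bosons. *Comm. Math. Phys.*, 116:417–448, 1988.

[10] W.D. Cornell et al. A second generation force field for the simulation of proteins, nucleic acids, and organic molecules. *J. Am. Chem. Soc.*, 117(19):5179–5197, 1995.

[11] A. DeSimone. Energy minimizers for large ferromagnetic bodies. *Arch. Rational Mech. Anal.*, 125:99–143, 1993.

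[12] G.M. Graf and D. Schenker. On the molecular limit of Coulomb gases. *Comm. Math. Phys.*, 174:215–227, 1995.

[13] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10(2):139–154, 2001.

[14] M.A. Hallen, J.D. Jou, and B.R. Donald. LUTE (Local Unpruned Tuple Expansion): accurate continuously flexible protein design with general energy functions and rigid-rotamer-like efficiency. In *Proc. RECOMB*, 2016.

[15] S. Jain, J.D. Jou, I.S. Georgiev, and B.R. Donald. A critical analysis of computational protein design with sparse residue interaction graphs. *PLoS Comput. Biol.*, 13(3):e1005346, 2017.

[16] R.D. James and D. Kinderlehrer. Frustration in ferromagnetic materials. *Contin. Mech. Thermodyn.*, 2:215–239, 1990.

[17] C.L. Kingsford, B. Chazelle, and M. Singh. Solving and analyzing side-chain positioning problems using linear and integer programming. *Bioinformatics*, 21(7):1028–1036, 2005.

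[18] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). arXiv:2011.03639, 2020.

[19] A.C. Maggs. A minimizing principle for the Poisson-Boltzmann equation. *EPL*, 98:16012, 2012.

[20] K. Makarychev and Y. Makarychev. Certified algorithms: worst-case analysis and beyond. In *Proc. ITCS*, 2020.

[21] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu-Linial stable instances of max cut and minimum multiway cut. In *Proc. SODA*, 2014.

[22] J.M. Rodgers and J.D. Weeks. Local molecular field theory for the treatment of electrostatics. *J. Phys.: Condens. Matter*, 20:494206, 2008.

[23] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3):411–430, 1990.

[24] J. Xu and B. Berger. Fast and accurate algorithms for protein side-chain packing. *J. ACM*, 53(4):533–557, 2006.
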